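# On the Price of Weights: The Limits and the Reach of the Local Ratio Technique

Claude

*Autonomous unpublished manuscript*

## Abstract

For many packing problems, a greedy algorithm is a $k$-approximation for unit weights, and a local ratio algorithm that scans the items in the same order is a $k$-approximation for arbitrary weights. We show that this is not a general law, and we give tight bounds on the cost of weights for three classes of problems that are defined by the greedy algorithm.

Suppose first that the items arrive in an arbitrary order, that the algorithm retains a sublinear number of them, and that it tests feasibility through an oracle. The optimal ratio is then exactly $k^2$ for *$k$-systems*, and $(1+o(1))\,k\ln k$ for *$k$-extendible systems*. Suppose next that the greedy exchange argument holds only in a prescribed order, as it does in interval scheduling. For every fixed $k\ge2$, the best polynomial time ratio on $n$ items is then $\Theta(k\log n)$, unless P = NP.

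We also give a sufficient condition under which weights cost nothing. It is obtained from a local ratio algorithm whose weight functions are not linear. One application is a 2-approximation for weighted interval scheduling with a time-varying capacity and an arbitrary matroid constraint.

**Keywords:** Approximation, Greedy Algorithms, Local Ratio, Packing Problems, Streaming.

## 1 Introduction

### 1.1 Greedy Algorithms

The simplest algorithm for a packing problem scans the items and takes each one that fits. For unit weights, it is a $k$-approximation on every subset of the items and in every order precisely when the feasible sets form a *$k$-system* [18]. The usual way to establish this is an exchange argument: an item that fits the current solution can be inserted into any extension of that solution, at the expense of at most $k$ items. Mestre [19] called the systems that admit this argument *$k$-extendible*. They include $k$-set packing and the intersection of $k$ matroids.

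Sometimes the exchange argument works in one order only. In *interval scheduling*, the greedy algorithm is a 2-approximation provided that the intervals are scanned by end-time [22].

Weights are easy to handle in a $k$-system when one may sort the items by weight [18]. They become a real difficulty when the order is dictated by something else, either by the exchange argument or by a data stream.

### 1.2 Local Ratio Technique

The local ratio technique [3] is the standard remedy. It scans the items in the given order, subtracts a suitable weight function at each step, and builds the solution on the way back. Bar-Noy et al. [2] obtained the ratio 2 for weighted interval scheduling in this way, and the method extends to a wide class of conflict graphs [1]. Bar-Yehuda and Rawitz [4] formulated a general framework for such maximization algorithms and proved it equivalent to a primal-dual framework.

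The technique has been equally successful in streams. Paz and Schwartzman [21] matched the greedy ratio for weighted matching, up to $\epsilon$, and Garg, Jordan and Svensson [14] did so for the intersection of two matroids. Other transfers from unweighted to weighted problems appear in [7, 10].

The frameworks of [4] leave the weight functions to the designer. It is natural to ask whether an unweighted greedy analysis guarantees that good ones can be found. The known general transfers all lose something. In one pass, Crouch and Stubbs [8] achieve $k^2+\epsilon$ for $k$-systems, and Feldman and Haba [11] achieve $O(k\log k)$ for $k$-extendible systems. We are not aware of a lower bound above $k$ for either class; see [12] for an offline bound of $k$. Borodin, Cashman and Magen [6] gave lower bounds for specific problems in a stack model of local ratio algorithms.

### 1.3 Our Results

We show that these losses are unavoidable, for local ratio and for any other technique. In each of the first three rows below, the greedy algorithm has ratio $k$ for unit weights, and $k\ge 2$.

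| Class | Algorithms | Best weighted ratio |
|---|---|---|
| $k$-extendible systems | one pass, sublinear memory, oracle access | $(1+o(1))\,k\ln k$ (Theorem 1) |
| $k$-systems | one pass, sublinear memory, oracle access | $k^2$ (Theorem 2) |
| ordered $k$-extendible systems, $k$ fixed | polynomial time, if P $\ne$ NP | $\Theta(k\log n)$ (Theorem 3) |
| at most $k$ substitutable resources per item | exact optimization over single resources | at most $k$ (Theorem 4) |

Thus the algorithm of [8] is optimal, and the logarithmic factor of [11] cannot be removed. Weights are costly already for $k=2$. In one pass, matchings admit the ratio $2+\epsilon$, whereas 2-extendible systems require 3 and 2-systems require 4. The exchange property that underlies interval scheduling does not imply any constant ratio.

Our hard instances suggest what a successful transfer needs. An item should never displace less value because other items were also chosen. We call a resource with this property *substitutable*, and we extend the maximization framework of [4] to such resources by using nonlinear weight functions. This yields a 2-approximation for weighted interval scheduling under a time-varying capacity, even with an arbitrary matroid in place of the activities. For jobs with time windows under such a capacity, Murhekar et al. [20] obtained the ratio 2 for unit weights and 4 for general weights.

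### 1.4 Overview

Section 2 contains the definitions and the upper bounds. Section 3 examines a small example. The lower bounds for an arbitrary order are proved in Section 4, and the bound for a prescribed order in Section 5. Section 6 presents the local ratio framework and its application.

## 2 Preliminaries

An *independence system* $(E,\mathcal I)$ is a family of subsets of $E$ that contains $\emptyset$ and is closed under taking subsets. Its members are called *independent*. Let $n=|E|$. Given positive weights $w$, we seek an independent set of maximum weight, and we denote this weight by Opt. Items that are not independent by themselves are discarded. We write $X+e$ for $X\cup\{e\}$. An algorithm has ratio $r$ if its output is independent and has expected weight at least $\mathrm{Opt}/r$.

### 2.1 Three Classes of Systems

**Definition 1.** Let $k$ be a positive integer.

1. The system is a *$k$-system* if $|I|\le k|M|$ whenever $U\subseteq E$, $I$ is an independent subset of $U$, and $M$ is a maximal independent subset of $U$.
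2. It is *$k$-extendible* if, whenever $A\subseteq B$, $e\notin B$, and both $B$ and $A+e$ are independent, there is a set $Y\subseteq B\setminus A$ with $|Y|\le k$ such that $(B+e)\setminus Y$ is independent.
3. A system with a linear order on $E$ is *ordered $k$-extendible* if the previous condition holds whenever $A$ is the set of all items of $B$ that precede $e$.

Interval scheduling, ordered by end-time, is ordered 2-extendible. Among the intervals of a schedule that follow $e$ in the order, at most one intersects $e$, and at most one belongs to its activity.

The following lemma records the standard exchange arguments.

**Lemma 1.** *(a) In an ordered $k$-extendible system, let $G$ be the greedy solution on $U\subseteq E$, scanned in the given order. Then $|I|\le k|G|$ for every independent $I\subseteq U$.*

*(b) In a $k$-extendible system, let $B$ be independent, and let $M$ be a maximal independent subset of $M\cup B$. Then $|B\setminus M|\le k|M\setminus B|$.*

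**Proof.** (a) Start with $B=I$ and scan $U$, keeping $B$ independent and equal to $G$ on the scanned items. If the next item $e$ is in $B$, then it fits, so $e\in G$. If $e\in G\setminus B$, insert it into $B$ and delete at most $k$ later items. At the end $B=G$, and each item of $G$ accounts for at most $k$ items of $I$.

(b) Insert the items of $M\setminus B$ into $B$ one by one, each time taking $A$ to be the part of $M$ already present. Each insertion deletes at most $k$ items of $B\setminus M$. By the maximality of $M$, none of these items survives. ■

### 2.2 One-Pass Algorithms

A *one-pass algorithm* is given $n$ and an upper bound $R$ on the size of independent sets. It receives the items and their weights one at a time, and retains at most $m$ items between arrivals. It may query an independence oracle on any set that consists of retained items and the current item. An item that is dropped cannot be queried again. We place no limit on running time, randomness, or other memory. The algorithm is *sublinear* if $m=o(n)$ for every fixed $R$.

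### 2.3 Upper Bounds

We use the threshold scheme of Crouch and Stubbs [8]. Part (b) below is their result. Part (c) sharpens the constant of [11], where the idea of spacing the weight classes appears.

**Lemma 2.** *For every fixed $k\geq 2$ and $\eta>0$ there are deterministic polynomial time one-pass algorithms that retain $O(R\log R)$ items and have the following ratios:*

*(a) $O(k\log R)$ for ordered $k$-extendible systems, presented in their order;*

*(b) $k^2+\eta$ for $k$-systems;*

*(c) $k(1+\frac1{\ln k})\ln(1+k\ln k)+\eta$ for $k$-extendible systems.*

**Proof.** Let $0<\epsilon\le\frac12$ and $\beta=1+\epsilon$. Let $G_j$ be the greedy solution on the items of weight at least $\beta^j$. We maintain $G_j$ for the integers $j$ with $\epsilon w_{\max}/(\beta R)<\beta^j\le w_{\max}$, where $w_{\max}$ is the largest weight seen so far. This is possible because a threshold that enters the range exceeds all earlier weights. There are $J=O(\epsilon^{-1}\log(R/\epsilon))$ such indices.

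Let $j_0$ be the smallest index in the final range. Every item satisfies
$$w(e)\le\beta^{j_0}+\epsilon\sum_{j\ge j_0:\ \beta^j\le w(e)}\beta^j .$$
An optimal solution has at most $k|G_j|$ items of weight at least $\beta^j$. Also, $R\beta^{j_0}\le\epsilon\,\mathrm{Opt}$. Therefore
$$(1-\epsilon)\,\mathrm{Opt}\le k\epsilon\sum_j\beta^j|G_j| . \tag{1}$$

(a) Take $\epsilon=\frac12$ and return the heaviest $G_j$. By (1), the ratio is at most $kJ$.

(b) Run the greedy algorithm on the sets $G_j$ in decreasing order of $j$, obtaining $X$. After $G_j$ is scanned, the solution has at least $|G_j|/k$ items, all of weight at least $\beta^j$. Hence $w(X)\ge\sum_j(\beta^j-\beta^{j-1})|G_j|/k$. By (1), the ratio is at most $k^2\beta/(1-\epsilon)$.

(c) Let $r$ be the least integer with $\beta^r\ge1+k\ln k$. Perform the merge of part (b) separately for each residue class of indices modulo $r$, and return the best result.

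Fix one class, with result $X$. Suppose that the solution has $s_j$ items before $G_j$ is scanned, and gains $x_j$ items from $G_j$. Lemma 1(b), with $B=G_j$, gives $|G_j|\le x_j+ks_j$. Summing over the class, and using $s_j=\sum_{i>j}x_i$, we get
$$\sum_j\beta^j|G_j|\le\Big(1+\frac{k}{\beta^r-1}\Big)\sum_j\beta^jx_j\le\Big(1+\frac1{\ln k}\Big)w(X).$$
By (1), the ratio is at most $k\epsilon r(1+\frac1{\ln k})/(1-\epsilon)$. Finally, $\epsilon r\to\ln(1+k\ln k)$ as $\epsilon\to0$. ■

## 3 An Introductory Example: Two Resources

Consider two resources of capacity $N$. Items of weight 1 arrive first, followed by items of weight 2. Almost all items are *ordinary*. An ordinary light item takes one unit of each resource, and an ordinary heavy item takes two units of the second resource. A solution made of ordinary items therefore has weight at most $N$.

A few items are *planted*. A planted light item takes one unit of the first resource only. The first planted heavy item in a solution takes two units of the second resource, but each additional one takes a single unit. The planted items thus contain a solution of weight $N+2(N-1)$. The system is 2-extendible, since inserting an item never requires more than two units.

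Consider a local ratio algorithm that has accepted $N$ ordinary light items and charges 1 for a unit of either resource. A planted heavy item appears to need two units. Its residual weight is zero, and it is discarded. The error is that these items are cheaper together than their individual costs indicate.

No choice of weight functions avoids the error, because a single planted item cannot be told apart from the ordinary items that arrive with it. In the next section we turn this observation into a lower bound. In Section 6 we show that local ratio succeeds when such discounts are excluded.

## 4 Arbitrary Order

### 4.1 Hiding a Solution

Both of our one-pass bounds use the same setting. The stream consists of blocks $E_1,\dots,E_L$, in this order, with $\nu=n/L$ items each. All items of a block have the same weight. A set $P$ of items is *planted*, and the other items are *ordinary*. We call $P$ *proper* if $|P\cap E_\ell|=p_\ell$ for every $\ell$. The numbers $L$ and $p_\ell$, the weights, and the bound $R$ do not depend on $\nu$.

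For every proper $P$, and for $P=\emptyset$, there is a system $\mathcal I_P$ in the class under consideration. We require the following.

> **(H)** If $X\subseteq E_1\cup\dots\cup E_\ell$, and $X\cap P$ is empty or is a single item of $E_\ell$, then $X\in\mathcal I_P$ if and only if $X\in\mathcal I_\emptyset$.

Indistinguishability arguments of the following kind are common in streaming lower bounds; see, e.g., [16].

**Lemma 3.** *Suppose that (H) holds, that the optimum of $\mathcal I_\emptyset$ is at most $\alpha$, and that the optimum of $\mathcal I_P$ is at least $\gamma$ for every proper $P$. Then no sublinear one-pass algorithm has a ratio smaller than $\gamma/\alpha$.*

**Proof.** Fix the random bits and run the algorithm on $\mathcal I_\emptyset$. With respect to this run, call $P$ *exposed* if one of the following happens:

- A planted item is in memory when another planted item of its block arrives.
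- A planted item is in memory after its block ends.

Choose a proper $P$ uniformly at random. In block $\ell$, the first event involves at most $\nu m$ fixed pairs of items, and the second involves at most $m$ fixed items. Hence $P$ is exposed with probability at most
$$\sum_\ell\Big(\nu m\,\frac{p_\ell^2}{\nu^2}+m\,\frac{p_\ell}{\nu}\Big)=o(1).$$

Suppose that $P$ is not exposed. Then every query made during block $\ell$ contains no planted item of an earlier block, and at most one planted item of $E_\ell$. Queries made after the stream contain none. By (H) and induction on time, the run on $\mathcal I_P$ is identical to the run on $\mathcal I_\emptyset$, so its output has weight at most $\alpha$.

Averaging over the random bits, there is a proper $P$ on which the expected weight is at most $(\alpha/\gamma+o(1))\,\mathrm{Opt}$. ■

In the rest of this section, $a_\ell(X)$ and $b_\ell(X)$ denote the numbers of ordinary and planted items in $X_\ell=X\cap E_\ell$.

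### 4.2 Extendible Systems

Let $D(k)=\sum_{i=1}^k\lfloor k/i\rfloor$. Note that $D(2)=3$, and that $D(k)\ge k\ln k-k$.

**Theorem 1.** *Let $k\ge2$. No sublinear one-pass algorithm for $k$-extendible systems has a ratio smaller than $D(k)$. Consequently, the infimum of the ratios of such algorithms is $(1+o(1))\,k\ln k$ as $k\to\infty$.*

**Proof.** Take $L=k$, and give the items of $E_\ell$ the weight $s_\ell=\lfloor k/(k+1-\ell)\rfloor$. Fix an integer $N>k$, and let $p_\ell=N-k$. Define the loads
$$\lambda_\ell(X)=\sum_{j\le\ell}s_j\,a_j(X)+b_\ell(X)+(s_\ell-1)\min\{b_\ell(X),1\}.$$
A set $X$ belongs to $\mathcal I_P$ if $\lambda_\ell(X)\le N$ for all $\ell$. The loads are monotone, so this is an independence system.

We show that it is $k$-extendible. Say that $\lambda_\ell$ *counts* the ordinary items of $E_1\cup\dots\cup E_\ell$ and the planted items of $E_\ell$. Deleting a counted item lowers $\lambda_\ell$ by at least 1, and other items do not affect it.

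Let $A,B,e$ be as in Definition 1, and put $\Delta_\ell=\lambda_\ell(B+e)-\lambda_\ell(B)$. An ordinary item of $E_j$ raises $k+1-j$ loads, each by $s_j$. A planted item raises one load, by at most $k$. In both cases $\sum_\ell\Delta_\ell\le k$.

Let $Y_\ell$ consist of $\Delta_\ell$ items of $B\setminus A$ that are counted by $\lambda_\ell$, or of all such items if there are fewer. Then $\lambda_\ell((B+e)\setminus Y_\ell)$ is at most $\lambda_\ell(B)$ in the first case, and equals $\lambda_\ell(A+e)$ in the second. Thus $Y=\bigcup_\ell Y_\ell$ is as required.

The system $\mathcal I_\emptyset$ consists of the sets of weight at most $N$. If $X$ is as in (H), then $\lambda_\ell(X)=w(X)$, and no other load is larger. So (H) holds. A proper set $P$ is itself independent, and its weight is $(N-k)D(k)$. Apply Lemma 3 and let $N$ grow. The matching upper bound is Lemma 2(c). ■

### 4.3 General $k$-Systems

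In a $k$-system, a single heavy item may displace most of a light solution. This costs a second factor of $k$.

**Theorem 2.** *For every $k\ge2$, the infimum of the ratios of sublinear one-pass algorithms for $k$-systems is exactly $k^2$.*

**Proof.** The upper bound is Lemma 2(b). For the lower bound, fix $L$ and define
$$n_\ell=(k^2L+1)^{L-\ell},\qquad T_\ell=k^2\sum_{j>\ell}n_j,\qquad p_\ell=k^2n_\ell-T_\ell .$$
Then $T_\ell\le n_\ell/L$ and $p_\ell\ge kn_\ell$. Give the items of $E_\ell$ the weight $1/n_\ell$. A set $X$ belongs to $\mathcal I_P$ if it obeys two rules for every $\ell$:

1. If $a_\ell(X)\ge1$, then $|X_\ell|\le kn_\ell$.
2. If $X$ contains an item of a block later than $E_\ell$, then $a_\ell(X)\le n_\ell$.

This family is closed under taking subsets. Every member $I$ satisfies $a_\ell(I)\le kn_\ell$ and $|I_\ell|\le p_\ell$, and it has at most $T_\ell$ items beyond $E_\ell$.

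We show that it is a $k$-system. Let $I\subseteq U$ be independent, and let $M$ be a maximal independent subset of $U$. Let $t$ be the least index with $a_t(M)>n_t$, or let $t=L$ if there is none. Call an index $\ell$ *full* if $|M_\ell|\ge kn_\ell$.

Consider $\ell\le t$. If $\ell$ is full, then $|I_\ell|\le k^2n_\ell\le k|M_\ell|$. Suppose that it is not full, and let $e\in U_\ell\setminus M$. The set $M+e$ obeys Rule 1. It obeys Rule 2 at smaller indices by the choice of $t$, and at larger indices because $M$ does. So it violates Rule 2 at $\ell$, which means that $e$ is ordinary and $a_\ell(M)\ge n_\ell$.

Thus $M$ contains all planted items of $U_\ell$, and it contains either all ordinary items of $U_\ell$ or at least $n_\ell$ of them. It follows that $b_\ell(I)\le b_\ell(M)$ and $a_\ell(I)\le k\,a_\ell(M)$. Again $|I_\ell|\le k|M_\ell|$.

If $I$ has no item beyond $E_t$, we are done. Otherwise $t<L$, and so $a_t(I)\le n_t<a_t(M)$. It suffices to show that $|I_t|+T_t\le k|M_t|$. If $t$ is full, this follows from $p_t+T_t=k^2n_t$. If not, then $|I_t|\le|M_t|$ and $T_t\le n_t\le|M_t|$, and we use $k\ge2$. Hence $|I|\le k|M|$.

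For a set $X$ as in (H), Rule 2 at $\ell$ is vacuous, and Rule 1 at $\ell$ amounts to $|X_\ell|\le kn_\ell$ in both systems. The other rules do not distinguish between the items of $E_\ell$. So (H) holds.

In $\mathcal I_\emptyset$, the last block that a solution uses contributes weight at most $k$, and every earlier block contributes at most 1. A proper set $P$ is independent and has weight at least $k^2L-1$. By Lemma 3, the ratio is at least $(k^2L-1)/(L+k-1)$, which tends to $k^2$ as $L$ grows. ■

## 5 Prescribed Order

We now allow the algorithm unlimited access to the items.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for ordered $k$-extendible systems, for every fixed $k\ge2$.*

*(a) If the independence test is given as a Boolean circuit, it is NP-hard to approximate the optimum within $ck\log n$.*

*(b) No algorithm that makes at most $2^{n^{1/5}}$ independence queries has ratio $ck\log n$.*

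By Lemma 2(a), both bounds are tight up to a constant factor. The hidden set below is in the spirit of [23]. The use of list decoding to pass from oracles to NP-hardness is due to Dobzhinski and Vondrák [9]. The main issue here is to keep the exchange number at $k$, although an item takes part in $\Theta(\log n)$ constraints.

### 5.1 The Construction

Let $\kappa$ be the largest power of two with $2\kappa\le k$, so that $\kappa>k/4$. Let $L$ satisfy $2^L\ge\kappa$. Put
$$h=2^{2L+2},\qquad N=\kappa h\,2^{L+2},$$
and let $q$ be a prime between $2N$ and $4N$.

For $1\le\ell\le L$, the block $E_\ell$ is a copy of $\{1,\dots,N/2^{\ell+1}\}\times\mathbb F_q$, and its items have weight $2^\ell$. The items are ordered by blocks, and arbitrarily within a block. Observe that $n\le2N^2\le2^{8L+9}$.

For a function $\varphi:\mathbb F_q\to\mathbb F_q$, let $P_\ell(\varphi)$ be the set of pairs $(x,\varphi(x))$ in $E_\ell$. Given a set $\Phi$ of such functions, define
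$$z_\ell(X)=\max\Big(\{0\}\cup\{|X\cap P_\ell(\varphi)|-h:\varphi\in\Phi\}\Big),\qquad y_\ell(X)=|X\cap E_\ell|-z_\ell(X).$$
Adding an item of $E_\ell$ to $X$ raises one of $y_\ell$ and $z_\ell$ by 1, and leaves the other unchanged. The system $\mathcal I_\Phi$ consists of the sets $X$ such that, for every $\ell$,
$$\lambda_\ell(X):=\kappa\sum_{j\le\ell}2^jy_j(X)+2^\ell z_\ell(X)\ \le\ N+2^{\ell-1}. \tag{2}$$
The loads are monotone, and deleting an item of $E_\ell$ lowers $\lambda_\ell$ by at least $2^\ell$. In particular, an independent set has at most $N$ items in each block. The offsets $2^{\ell-1}$ prevent many constraints from being nearly tight together.

**Lemma 4.** *For every $\Phi$, the system $\mathcal I_\Phi$ is ordered $k$-extendible.*

**Proof.** Let $B$ be independent, let $e\in E_j\setminus B$, and let $A$ be the set of items of $B$ that precede $e$. Suppose that $A+e$ is independent. Adding $e$ to $B$ does not change $\lambda_\ell$ for $\ell<j$, and raises every other load by at most $\kappa2^j$.

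Call $\ell$ *overloaded* if $B+e$ violates (2) at $\ell$. For each overloaded $\ell$, delete $\lceil\kappa2^{j-\ell}\rceil$ items of $(B\setminus A)\cap E_\ell$, or all of them if there are fewer. Let $B'$ be what remains of $B+e$.

We verify (2) for $B'$ by induction on $\ell$. Only overloaded indices need attention, and there are three cases.

- The full number of items was deleted. Then $\lambda_\ell$ has dropped by at least $\kappa2^j$.
- Fewer items were deleted, and $\ell=j$. Then $B'$ agrees with $A+e$ on $E_1\cup\dots\cup E_j$.
- Fewer items were deleted, and $\ell>j$. Then $B'\cap E_\ell=\emptyset$, so $\lambda_\ell(B')\le\lambda_{\ell-1}(B')\le N+2^{\ell-2}$.

Hence $B'$ is independent.

It remains to count the deletions. The indices with $2^j\le 2^\ell\le\kappa2^j$ account for at most $\kappa+\kappa/2+\dots+1=2\kappa-1$ of them. Each larger overloaded index accounts for at most one. We claim that there is at most one such index.

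Suppose that $\ell<\ell'$ are both overloaded, and that $2^{\ell-1}\ge\kappa2^j$. The slacks of $B$ in the two constraints both lie in $[0,\kappa2^j)$, so they differ by less than $2^{\ell-1}$. On the other hand, $\lambda_{\ell'}(B)-\lambda_\ell(B)$ and $2^{\ell'-1}$ are divisible by $2^\ell$. So the difference of the slacks is congruent to $2^{\ell-1}$ modulo $2^\ell$, a contradiction. The total number of deletions is at most $2\kappa\le k$. ■

**Lemma 5.** *If $\Phi=\emptyset$, then $\mathrm{Opt}<3N/(2\kappa)$. Otherwise, $\mathrm{Opt}\ge LN/2$.*

**Proof.** If $\Phi=\emptyset$, then $\lambda_L(X)=\kappa\,w(X)$, and the first claim follows from (2). If $\varphi\in\Phi$, take $X=\bigcup_\ell P_\ell(\varphi)$. Its weight is $LN/2$. We have $y_\ell(X)=h$ for all $\ell$, and therefore $\lambda_\ell(X)\le\kappa h2^{L+1}+N/2=N$. ■

The gap between the two cases exceeds $\kappa L/3$, which is $\Omega(k\log n)$.

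### 5.2 Hardness

We use the following result of Guruswami and Sudan [15]. Given $s$ distinct points of $\mathbb F_q^2$ and positive integers $d$ and $t>\sqrt{ds}$, one can list all polynomials of degree at most $d$ that pass through at least $t$ of the points, in deterministic time polynomial in $s$ and $q$.

**Proof of Theorem 3.** (a) Consider a 3CNF formula with $d$ variables, and let $L$ be the least positive integer with $2^L\ge\kappa d$. Then $n$ is polynomial in $d$, and $dN\le h^2$. Let $\Phi$ consist of the polynomials $\sum_{i=1}^d\sigma_ix^{i-1}$, where $\sigma\in\{0,1\}^d$ ranges over the satisfying assignments.

Independence in $\mathcal I_\Phi$ can be tested in polynomial time. Reject $X$ if it has more than $N$ items in some block. Otherwise, for each block, list the polynomials that pass through at least $h+1>\sqrt{dN}$ points of $X\cap E_\ell$, and keep those that encode satisfying assignments. This determines every $z_\ell(X)$, and then (2) can be checked. A circuit for this test can be built from the formula in polynomial time. By Lemmas 4 and 5, an algorithm with ratio $\kappa L/3$ decides satisfiability.

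(b) Fix the random bits, and run the algorithm on $\mathcal I_\emptyset$. Let $\varphi$ be a uniformly random function. A query with more than $N$ items in some block is dependent in both $\mathcal I_\emptyset$ and $\mathcal I_{\{\varphi\}}$. Any other query receives the same answer in both systems, unless it contains $h+1$ items of some $P_\ell(\varphi)$. This has probability at most $L(N/q)^{h+1}\le L2^{-h}$.

Since $n^{1/5}=o(h)$, the two runs coincide except with probability $2^{-\Omega(h)}$. By Lemma 5 and averaging, there is a $\varphi$ on which the expected weight is at most $\big(3/(\kappa L)+2^{-\Omega(h)}\big)\mathrm{Opt}$. ■

## 6 Local Ratio with Nonlinear Weight Functions

### 6.1 The Framework

Let the items be $1,\dots,n$, in this order. A *resource* is an independence system $(E_i,\mathcal I_i)$ on a subset of the items. A set $X$ is *feasible* if $X\cap E_i\in\mathcal I_i$ for every resource $i$. We assume that each item $t$ is feasible by itself and belongs to $k_t$ resources, where $1\le k_t\le k$.

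Suppose that resource $i$ assigns a nonnegative price $\pi_{ij}$ to each of its items $j\le t$. For $X\subseteq\{t+1,\dots,n\}$, the value that this resource can retain alongside $X$ is
$$V_i^t(X)=\max\Big\{\sum_{j\in Z}\pi_{ij}\ :\ Z\subseteq E_i\cap\{1,\dots,t\},\ \ Z\cup(X\cap E_i)\in\mathcal I_i\Big\}.$$
The value is $-\infty$ if $X\cap E_i\notin\mathcal I_i$.

**Definition 2.** Resource $i$ is *substitutable* if, for all prices, every $t\in E_i$, and every $X\subseteq E_i\cap\{t+1,\dots,n\}$ with $X+t\in\mathcal I_i$,
$$V_i^{t-1}(X)-V_i^{t-1}(X+t)\ \ge\ V_i^{t-1}(\emptyset)-V_i^{t-1}(\{t\}). \tag{3}$$

The second resource of Section 3 violates (3).

The initial call to the following algorithm is **LRsub**(1). For matroids, Lines 2–4 produce the prices of Garg, Jordan and Svensson [14]. Line 6 is modeled on the construction phase of the Steiner tree algorithm of Berman and Ramaiyer [5].

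> **Algorithm LRsub**$(t)$
>
> 1. If $t>n$, return $\emptyset$
> 2. For each resource $i$ of $t$: $\ p_{it}\leftarrow V_i^{t-1}(\emptyset)-V_i^{t-1}(\{t\})$
> 3. $g_t\leftarrow\max\{0,\ w(t)-\sum_ip_{it}\}$
> 4. For each resource $i$ of $t$: $\ \pi_{it}\leftarrow p_{it}+g_t$
> 5. $X\leftarrow$ **LRsub**$(t+1)$
> 6. If $V_i^t(X)>V_i^{t-1}(X)$ for every resource $i$ of $t$, return $X+t$
> 7. Else, return $X$

Let $V^t=\sum_iV_i^t$. The residual objective after step $t$ is
$$f_t(X)=w(X)+V^t(X)-V^t(\emptyset),$$
defined on the feasible subsets of $\{t+1,\dots,n\}$. Thus $f_0=w$. The weight function that step $t$ subtracts is
$$\delta_t(S)=f_{t-1}(S)-f_t(S\setminus\{t\}).$$
It is not linear, but the next lemma shows that it is $k$-effective in the sense of [4].

**Lemma 6.** *Suppose that all resources are substitutable. Then $\delta_t(S)\le kg_t$ for every feasible $S\subseteq\{t,\dots,n\}$. The set $S$ returned by* **LRsub**$(t)$ *is feasible and satisfies $\delta_t(S)\ge g_t$.*

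**Proof.** Let $X\subseteq\{t+1,\dots,n\}$ be feasible. For each resource $i$ of $t$,
$$V_i^t(X)=\max\{V_i^{t-1}(X),\ \pi_{it}+V_i^{t-1}(X+t)\}. \tag{4}$$
By (3), this gives $V_i^t(X)\le V_i^{t-1}(X)+g_t$. By Line 2, equality holds for $X=\emptyset$. The other resources are not affected by $t$. Therefore
$$\delta_t(X)=k_tg_t+V^{t-1}(X)-V^t(X),$$
and, if $X+t$ is feasible,
$$\delta_t(X+t)=k_tg_t+w(t)+V^{t-1}(X+t)-V^t(X).$$
Both expressions are at most $k_tg_t$, by (4) and because $\sum_i\pi_{it}\ge w(t)$.

Now let $X$ be the set in Line 5, which is feasible by induction. If Line 7 is executed, then the value of some resource of $t$ has not increased, and each of the others has increased by at most $g_t$. Hence $\delta_t(X)\ge g_t$.

Otherwise $g_t>0$, and the second term attains the maximum in (4) for every resource of $t$. These terms are finite, so $X+t$ is feasible. Moreover,
$$\delta_t(X+t)=k_tg_t+w(t)-\sum_i\pi_{it}=g_t .\qquad ■$$

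**Theorem 4.** *Suppose that every item belongs to at most $k$ resources, and that all resources are substitutable with respect to a common order. Then* **LRsub** *returns a feasible set $S$ with $k\,w(S)\ge w\cdot x$ for every vector $x$ whose restriction to each $E_i$ lies in the convex hull of $\mathcal I_i$. In particular, $S$ is $k$-approximate. The running time is polynomial if the functions $V_i^t$ can be evaluated in polynomial time.*

**Proof.** The definition of $\delta_t$ telescopes to $w(S)=\sum_t\delta_t(S\cap\{t,\dots,n\})$. By Lemma 6, $w(S)\ge\sum_tg_t$. On the other hand,
$$w\cdot x\le\sum_i\sum_{t\in E_i}\pi_{it}x_t\le V^n(\emptyset)=\sum_tk_tg_t\le k\,w(S).$$
For integral weights, all prices are integers. They are bounded by $V_i^n(\emptyset)\le\sum_tw(t)$, so their size is polynomial. ■

The last display is the primal-dual reading of the algorithm. The prices split the weights among the resources, and the optima of the separate resources add up to the upper bound.

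### 6.2 Interval Scheduling with a Time-Varying Capacity

The items are now weighted half-open intervals. We are given a piecewise constant integer capacity $u(\tau)\ge0$, and a matroid on the intervals. A schedule is feasible if it is independent in the matroid and at most $u(\tau)$ of its intervals contain each time $\tau$. The problem treated in [4] is the case of $u\equiv1$ and a partition matroid.

The two parts of the next lemma are forms of known facts about matroids [17] and flows [13]. We include their short proofs.

**Lemma 7.** *A matroid is substitutable in every order. The capacity constraint is substitutable when the intervals are ordered by end-time.*

**Proof.** Write $V$ for $V_i^{t-1}$. In a matroid, let $S_\theta$ be the set of earlier items of price at least $\theta$. The optimality of the greedy algorithm gives
$$V(X)=\int_0^\infty\big(\mathrm{rank}(X\cup S_\theta)-|X|\big)\,d\theta .$$
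Hence $V(X)-V(X+t)$ is the measure of those $\theta$ for which $X\cup S_\theta$ spans $t$. This measure can only grow with $X$.

For the capacity constraint, let $T$ be the end-time of $t$. Earlier intervals end by time $T$, so later times do not affect $V$. Build a network whose nodes are the interval endpoints and capacity breakpoints up to $T$:

- Consecutive nodes are joined by a forward arc, whose capacity is the value of $u$ between them.
- An earlier interval gives a backward arc from its end to its start. This arc has capacity 1, and its profit is the price of the interval.
- An interval of $X$ that starts before $T$ supplies one unit at its start. This unit is absorbed at $T$.

No interval of $X$ ends before $T$, so the flow on a forward arc is the number of intervals that use it. Thus $V(X)$ is the maximum profit of an integral flow.

Let $F$ and $F'$ be optimal integral flows for $X+t$ and for $\emptyset$. The difference $F-F'$ has positive net outflow at the start of $t$, and $T$ is its only node with net inflow. So there is a path from the start of $t$ to $T$ that follows arcs with $F>F'$ in their direction, and arcs with $F<F'$ against it.

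Subtract a unit flow along this path from $F$, and add it to $F'$. The new flows lie between $F$ and $F'$ on every arc, and they are feasible for $X$ and for $\{t\}$, respectively. The total profit is unchanged. Hence $V(X)+V(\{t\})\ge V(X+t)+V(\emptyset)$. ■

The value functions are computed by the matroid greedy algorithm and by minimum cost flow. Theorem 4 with $k=2$ now gives the following.

**Corollary 5.** *Weighted interval scheduling with unit demands, a time-varying capacity, and a matroid given by an independence oracle has a deterministic 2-approximation algorithm. Its running time is polynomial when the intervals are listed explicitly. With $r$ matroids the ratio is $r+1$.*

### 6.3 Discussion

An exchange argument bounds the number of items that an insertion displaces. A local ratio algorithm also relies on a price that remains valid after later items are chosen. Theorems 1–3 show that the first property alone does not suffice, and Theorem 4 gives a condition that supplies the second.

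We do not claim that this condition is necessary. Two further questions remain open. Our bounds for $k$-extendible systems differ by $O(k\ln\ln k)$, and for $k=2$ they leave the optimal ratio between 3 and 4. Also, Theorems 1 and 2 concern a single pass, and we do not know how quickly additional passes reduce the price of weights.
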